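# Sharp Identification of Dynamic Distributions From Functional Snippets Without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional snippets record each subject over a short window of length $\delta$. Long-range forecasts can be obtained from such data by fitting a stochastic differential equation and running it forward, which presumes that the underlying process is Markov. We determine what can be said without this assumption when the equation fits perfectly, in the sense that the process has exactly the fitted law on every window. As $\delta\to0$, the set of such processes has a limit on the time scale $\sqrt\delta$, which we identify as a class of flows with constrained velocities. The possible joint laws of a present and a future measurement converge to an entire interval in the concordance order. Its lower end is obtained by minimizing Rice's upcrossing formula over curves. For Gaussian snippets this lower end is a normal law, and all information about dependence is lost at the horizon $\pi\sqrt\delta/\kappa$, where $\kappa$ is the volatility of the standardized process. For Brownian motion and the Ho–Lee and Ornstein–Uhlenbeck models we also obtain sharp bounds at every fixed $\delta$.

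## 1 Introduction

In accelerated longitudinal studies, subjects enter at different ages and are followed only briefly. The resulting functional snippets describe the underlying process on short windows, whereas scientific questions often concern much longer periods. The gap has been bridged by rank, smoothness or parametric restrictions on the covariance (Descary and Panaretos 2019; Delaigle et al. 2021; Lin and Wang 2022), and by Markov models (Delaigle and Hall 2016).

Zhou and Müller (2023) model the process as the solution of a stochastic differential equation (SDE). They learn one-step transitions from snippets and iterate them to recover the dynamic distribution, that is, the law of future values given a current measurement. Its percentiles are then used for growth monitoring. The Markov property justifies the iteration, but the data can confirm this property only within a window. We therefore ask: *if every snippet has exactly the law prescribed by the SDE, which dynamic distributions remain possible?*

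The closest results concern second moments. Waghmare and Panaretos (2022, 2023) describe positive-definite completions of a partially specified covariance, and Theorem 3.7 of the later paper gives a dual formula for the extreme values of a missing entry. For a finite chain of correlations, the range of the end-to-end correlation follows from the inequalities between angles of Barrett et al. (1993). For distributions, Durante et al. (2007) describe the trivariate copulas with two given bivariate margins. We are not aware of an explicit description of the possible laws across many windows, or of a scaling limit for them.

Our contributions are, first, the limit of the identified set of path laws on the scale $\sqrt\delta$; second, a complete description of the limiting identified set of two-time laws for general scalar diffusions; third, the exact horizon at which Gaussian snippets become uninformative; and fourth, sharp results at fixed $\delta$ for the standard Gaussian models. The unknown process is never assumed to be Gaussian or stationary.

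Several ideas come from other areas. The limiting objects are generalized incompressible flows in the sense of Brenier (1989), with an added velocity constraint. The square-root scale is familiar from lifted Markov processes (Chen et al. 1999; Eberle and Lörler 2024). We glue overlapping marginals as in Vorob'ev (1962). We also use the min-plus form of the Demazure product of permutations (Tiskin 2015; Pflueger 2022), which was extended to copulas by Defant (2025); see also Presniakov and Tiskin (2026).

Section 2 sets up the problem and Section 3 constructs the bounds. Section 4 contains the theoretical results, followed by a numerical illustration in Section 5 and a discussion in Section 6. Proofs are in the Supplementary Material.

## 2 Dynamic Distributions Compatible With Functional Snippets

### 2.1 Compatible processes

Let $X^*$ be a continuous scalar Markov process solving
$$dX^*_t=b(t,X_t^*)\,dt+\sigma(t,X^*_t)\,dB_t,\qquad t\in\mathcal T=[0,1].$$
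A continuous process $X$ on $\mathcal T$ is **$\delta$-compatible** if it has the same law as $X^*$ on every subinterval of length $\delta$. Suppose visit times are independent of the process and span at most $\delta$ for each subject. Then no number of subjects or visits can distinguish $X$ from $X^*$.

For a law $\nu$ on $\mathbb R^2$, define its crossing function
$$H_\nu(x,y)=\nu\{(-\infty,x]\times(y,\infty)\}.$$
For laws with the same marginals, write $\nu\succeq\nu'$ if $H_\nu\le H_{\nu'}$ everywhere. This is the concordance order. Its largest element is the comonotone coupling and its smallest is the countermonotone coupling. It orders the expectations of bounded continuous supermodular functions (Tchen 1980).

### 2.2 Admissible flows

Fix a starting time $s\in(0,1)$. Let $p$ and $F$ be the density and distribution function of $X_s^*$, and abbreviate $\sigma(x)=\sigma(s,x)$. Write $\varphi_c$ for the $N(0,c^2)$ density, and $\varphi,\Phi$ for the standard normal density and distribution function.

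Over one window a subject moves by order $\sqrt\delta$. If successive movements line up, a displacement of order one takes only $\delta^{-1/2}$ windows. This suggests studying
$$Y_u=X_{s+u\sqrt\delta},\qquad 0\le u\le U,\tag{1}$$
for fixed $U>0$. On this scale, the position and the average velocity over a window have approximate joint density
$$f(y,v)=p(y)\varphi_{\sigma(y)}(v).$$

Let $Y$ be a process on $[0,U]$ with absolutely continuous paths, and let $S$ be an independent uniform time in $[0,U]$. We call $Y$ an **admissible flow** if, possibly on a larger probability space, there is a random variable $V$ such that
$$(Y_S,V)\text{ has density }f\text{ and is independent of }S,\qquad E(V\mid Y,S)=Y'_S.\tag{2}$$
Thus the cross-sectional law is $p$ at all times, and the velocity is a conditional average of the velocities seen in the snippets.

## 3 Construction of Bounds

### 3.1 Counting upcrossings

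Let $t_k=s+k\delta$ and choose any levels $z_0,\dots,z_K$. A subject who starts below these levels and ends above them must cross at some step. Every compatible process therefore satisfies
$$P(X_{t_0}\le z_0,\,X_{t_K}>z_K)\le\sum_{k=1}^KP(X^*_{t_{k-1}}\le z_{k-1},\,X^*_{t_k}>z_k).\tag{3}$$
The continuous analogue of this sum is the formula of Rice (1945) for the expected number of upcrossings of a curve. Define
$$\Lambda(z,c)=\int(v-c)_+f(z,v)\,dv,\qquad R_U(x,y)=\inf_\gamma\int_0^U\Lambda(\gamma_u,\gamma_u')\,du.\tag{4}$$
The infimum is over continuous, piecewise continuously differentiable curves with $\gamma_0=x$ and $\gamma_U=y$. We call the last integral the cost of $\gamma$.

### 3.2 Gaussian snippets

Suppose $X^*$ is Gaussian, with $b(t,x)=a(t)x+c(t)$ and $\sigma(t,x)=\sigma_t>0$, all coefficients being continuous. We refer to this as the Gaussian case. With $\Sigma$ the covariance function, the standardized process has the law of $B_{q(t)}/\sqrt{q(t)}$, where
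$$q(t)=\Sigma(t,t)\exp\Big\{-2\int_0^ta(r)\,dr\Big\}.$$
Define
$$\theta_k=\arccos\operatorname{Corr}(X^*_{t_{k-1}},X^*_{t_k})\in(0,\pi/2),\qquad\Theta_k=\theta_1+\dots+\theta_k,\qquad\Theta=\Theta_K.$$
The SDE gives the correlation $\prod_k\cos\theta_k$ between times $t_0$ and $t_K$. We will see that the best choice of levels in (3) leads instead to $\cos\{\min(\Theta,\pi)\}$. Both quantities are computed from the same one-step correlations.

## 4 Theoretical Results

We require the following conditions for times in a neighborhood of $s$.

**(A1)** $X_t^*$ has a density $p_t(x)$ that is jointly continuous, and $p=p_s$ is positive and uniformly continuous. The function $\sigma(\cdot)$ is Lipschitz and bounded away from zero and infinity.

**(A2)** The transition density $p_{t,h}(x,y)$ from time $t$ to $t+h$ satisfies $\sqrt h\,p_{t,h}(x,x+\sqrt h\,v)\to\varphi_{\sigma(x)}(v)$ as $t\to s$ and $h\downarrow0$, uniformly on compact sets of $(x,v)$.

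**(A3)** $E|X^*_t-X^*_r|^4\le C|t-r|^2$.

These conditions hold in the Gaussian case and for uniformly elliptic equations with bounded Lipschitz coefficients; see Section S.1. Convergence of sets of laws will mean convergence in the Hausdorff distance induced by the Prokhorov metric.

The main difficulty is to construct processes whose law is exactly right on all of the overlapping windows. The first lemma replaces these equalities by inequalities.

**Lemma 1.** *Let $m\ge1$ and $I\ge m+1$ be integers, and let $s_i=s+i\delta/m\in\mathcal T$ for $0\le i\le I$. Let $Q$ be a measure on $\mathbb R^{I+1}$ whose marginal on any $m+2$ consecutive coordinates is at most the law of the corresponding values $X^*_{s_i}$. Then there is a $\delta$-compatible $X$ such that the law of $(X_{s_0},\dots,X_{s_I})$ is at least $Q$.*

**Theorem 1.** *Under (A1)–(A3), as $\delta\to0$, the set of laws on $C[0,U]$ of the processes (1), with $X$ ranging over all $\delta$-compatible processes, converges to the set of laws of admissible flows.*

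The drift enters the limit only through $p$. The diffusion $X^*$ itself converges to the flow that does not move.

To pass from paths to their endpoints, we let particles exchange trajectories when they meet. The next lemma is a quantitative form of the subword property of the Bruhat order (Björner and Brenti 2005, Chapter 2).

**Lemma 2.** *Consider $N$ polygonal paths with knots $0=u_0<\dots<u_K=U$. Suppose their values at each knot are distinct and no two pairs of paths cross at the same time. Let $n_k(i,j)$ count the paths of rank at most $i$ at $u_{k-1}$ and rank greater than $j$ at $u_k$. For a permutation $\varpi$ of $\{1,\dots,N\}$, put $n(i,j)=\#\{a\le i:\varpi(a)>j\}$ and*
$$e=\max_{0\le i_0,\dots,i_K\le N}\Big\{n(i_0,i_K)-\sum_{k=1}^Kn_k(i_{k-1},i_k)\Big\}.$$
*Place a particle on each path, and allow two particles to exchange paths at a crossing. The exchanges can be chosen so that the final ranks $\rho(a)$ of the particles with initial ranks $a$ satisfy $\sum_a|\rho(a)-\varpi(a)|\le2Ne$.*

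Our main result says that the upcrossing bounds are attained simultaneously by one law, and that they are the only restrictions.

**Theorem 2.** *Assume (A1)–(A3). There is a law $\nu_U$ with both marginals $p$ such that $H_{\nu_U}=R_U$. The laws of $(Y_0,Y_U)$ over admissible flows form exactly the set*
$$\mathcal J_U=\{\nu:\ \nu\text{ has both marginals }p\text{ and }\nu\succeq\nu_U\}.$$
*Consequently, the set of laws of $(X_s,X_{s+U\sqrt\delta})$ over $\delta$-compatible processes converges to $\mathcal J_U$ as $\delta\to0$.*

In particular, $\nu_U$ gives the sharp limiting bound for every percentile-crossing probability, for Spearman's correlation, and for every bounded continuous supermodular functional.

To describe when all information is lost, let
$$\kappa(x)=\frac{\sigma(x)p(x)}{\varphi[\Phi^{-1}\{F(x)\}]},$$
which is the volatility of the normal score of the process.

**Corollary 1.** *Assume (A1)–(A3).*

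*(i) In the Gaussian case, $\kappa=\sigma_s/\Sigma(s,s)^{1/2}$ is constant, and $\nu_U$ is bivariate normal with correlation $\cos\{\min(\kappa U,\pi)\}$.*

*(ii) In general, $\mathcal J_U$ contains all couplings of $p$ with itself if $U\inf_x\kappa(x)\ge\pi$. It does not if $U\kappa\{F^{-1}(1/2)\}<\pi$.*

For Gaussian snippets, the sign of the correlation is thus lost at lag $\pi\sqrt\delta/(2\kappa)$, and all information about dependence is lost at lag $\pi\sqrt\delta/\kappa$. The second horizon is also exact for any diffusion whose $\kappa(\cdot)$ is smallest at the median.

For results at fixed $\delta$, put $t=s+K\delta\in\mathcal T$ and consider one further condition.

**(B1)** The function $r\mapsto q(r)^2q'(r+\delta)/q'(r)$ is nondecreasing on $[s,t-\delta]$.

This holds for every $\delta$ for Brownian motion and the Ho–Lee and Ornstein–Uhlenbeck models. It holds for all small $\delta$ whenever $\sigma_t$ is continuously differentiable.

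**Theorem 3.** *In the Gaussian case, the following statements hold.*

*(i) For every $\delta$-compatible $X$, Gaussian or not, the law of $(X_s,X_t)$ is at least as concordant as the normal law with the same marginals and correlation $\cos\{\min(\Theta,\pi)\}$.*

*(ii) Under (B1), every Gaussian vector whose consecutive pairs have the laws of $(X^*_{t_{k-1}},X^*_{t_k})$ is distributed as $(X_{t_0},\dots,X_{t_K})$ for some Gaussian $\delta$-compatible $X$. The bound in (i) is attained.*

*(iii) Under (B1), if $\Theta\ge\pi+2\max_k\theta_k$, then every coupling of the laws of $X_s^*$ and $X_t^*$ is the law of $(X_s,X_t)$ for some $\delta$-compatible $X$.*

By (i), the conclusion of (iii) fails when $\Theta<\pi$. Part (ii) shows that, among Gaussian processes, continuous monitoring of all windows identifies no more of the covariance on the grid than two consecutive visits do.

## 5 Numerical Illustration

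Consider the Ho–Lee model in the simulations of Zhou and Müller (2023), with $X_0^*=0$, unit diffusion and $\delta=0.05$. Here $q(t)=t$, and the angle for the step from $k\delta$ to $(k+1)\delta$ is $\arctan(k^{-1/2})$.

Table 1 takes $s=0.5$ and compares the SDE correlation $\rho^*=(s/t)^{1/2}$ with the sharp lower bound $\underline\rho=\cos\Theta$. It also gives the probability, under a Gaussian process attaining that bound, that a subject falls below the conditional 5th percentile predicted by the SDE. This probability equals
$$\Phi\Big[\Phi^{-1}(0.05)\big\{(1-\rho^{*2})/(1-2\rho^*\underline\rho+\rho^{*2})\big\}^{1/2}\Big].$$

*Table 1. Two Gaussian processes with identical snippet laws.*

| $t$ | 0.55 | 0.60 | 0.70 | 0.80 | 1.00 |
|---|---|---|---|---|---|
| SDE correlation | 0.95 | 0.91 | 0.85 | 0.79 | 0.71 |
| Smallest compatible correlation | 0.95 | 0.83 | 0.41 | −0.09 | −0.86 |
| Fraction below the predicted 5th percentile | 0.05 | 0.12 | 0.19 | 0.22 | 0.24 |

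For $s=0.3$ and $t=1$ we have $\Theta\approx4.015$, whereas $\pi+2\max_k\theta_k\approx3.917$. By Theorem 3(iii), unlimited snippet data place no restriction on the copula of $(X_{0.3},X_1)$.

## 6 Discussion

Snippets of length $\delta$ constrain dependence over lags of order $\sqrt\delta$. This is far longer than one window, but doubling it requires about four times the follow-up. In the Gaussian case, forecasts beyond the horizon of Corollary 1 obtain their dependence on the current measurement entirely from the Markov assumption. In particular, the exact simulation statement in Lemma 1 of Zhou and Müller (2023) needs their standing assumption that the process solves the SDE. Gaussianity alone does not suffice.

Our results concern identification, so sampling error is additional. Theorems 1 and 2 give no convergence rate, and they describe joint laws in the weak topology, which does not control conditioning on a single exact value. Theorem 2 uses the fact that scalar paths must meet in order to change ranks. Its analogue for vector-valued processes remains open.

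---

# SUPPLEMENTARY MATERIAL

## S.1 Verification of the Conditions

In the Gaussian case, the transition from $x$ over $[t,t+h]$ is normal with mean $x+O\{h(1+|x|)\}$ and variance $\sigma_t^2h+o(h)$, uniformly in $t$. Also $\Sigma(s,s)>0$. This gives (A1)–(A3).

Moreover, $q'(r)=\sigma_r^2\exp(-2\int_0^ra)>0$. If $a$ and $\sigma_r$ are constant, then $q'(r+\delta)/q'(r)$ is constant and (B1) holds. If $\sigma_r$ is continuously differentiable, the function in (B1) has logarithmic derivative
$$2q'(r)/q(r)+(q''/q')(r+\delta)-(q''/q')(r),$$
which is positive on $[s,1-\delta]$ for small $\delta$.

Now let $b$ and $\sigma$ be bounded and Lipschitz in $(t,x)$, with $\sigma$ bounded away from zero. The transition density is then positive and continuous, and has a Gaussian upper bound. It differs from the Gaussian density with frozen diffusion coefficient by $o(h^{-1/2})$ uniformly (Friedman 1964, Chapters 1–2). This gives (A2). It also gives (A1), because $p$ is continuous and vanishes at infinity. Condition (A3) follows from the Burkholder–Davis–Gundy inequality.

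## S.2 An Auxiliary Lemma

**Lemma 3.** *Let $Y^n$ converge in law to $Y$ in $C[0,U]$, and let $S$ be uniform on $[0,U]$ and independent of $Y^n$. Suppose the variables $V^n$ are bounded in $L^2$ and $(S,Y^n_S,V^n)$ converges in law to the distribution with density $f(y,v)/U$. Suppose also that, for each $u$,*
$$U\,E(V^n1_{\{S\le u\}}\mid Y^n)-(Y^n_u-Y^n_0)\to0\quad\text{in }L^1.\tag{5}$$
*Then $Y$ is an admissible flow.*

*Proof.* Along a subsequence, $(Y^n,S,V^n)$ converges in law to some $(Y,S,V)$. Then $S$ is independent of $Y$, and the first part of (2) holds because evaluation is continuous.

The variables $V^n$ are uniformly integrable, and by (5) so are $Y^n_u-Y_0^n$. Multiplying (5) by a bounded continuous function of $Y^n$, taking expectations and passing to the limit gives
$$U\,E(V1_{\{S\le u\}}\mid Y)=Y_u-Y_0.$$
Write $E(V\mid Y,S)=\psi(Y,S)$. Then $Y_u-Y_0=\int_0^u\psi(Y,w)\,dw$ almost surely for all rational $u$, and hence for all $u$. This proves absolute continuity and the second part of (2). ∎

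## S.3 Proofs

### S.3.1 Proof of Lemma 1

Let $P_i$ be the law of $(X^*_{s_i},\dots,X^*_{s_{i+m+1}})$ and $Q_i$ the corresponding marginal of $Q$. The measures $P_i-Q_i$ are nonnegative, and consecutive ones agree on their $m+1$ shared coordinates.

Start with $P_0-Q_0$. Append each further coordinate using its conditional distribution, given the preceding $m+1$ coordinates, under the next measure $P_i-Q_i$. This yields a measure $Q'$ with marginals $P_i-Q_i$; if these vanish, take $Q'=0$. Thus $Q+Q'$ is a probability measure with marginals $P_i$.

Draw the grid values from $Q+Q'$. Fill the gaps with conditionally independent bridges of $X^*$. Fill $[0,s]$ and $[s_I,1]$ in the same way, using the conditional law of $X^*$ given the adjacent grid value. The part of any window of length $\delta$ lying in $[s_0,s_I]$ is contained in some $[s_i,s_{i+m+1}]$. By the Markov property of $X^*$, the process has the correct law on that window. ∎

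### S.3.2 Proof of Theorem 1

Put $\varepsilon=\sqrt\delta$.

**Step 1: limits of compatible processes are admissible.** Let $Y^\delta_u=X_{s+u\varepsilon}$ with $X$ compatible. By (A3),
$$\|Y^\delta_u-Y^\delta_w\|_4\le C(\varepsilon|u-w|)^{1/2}\qquad\text{for }|u-w|\le\varepsilon.$$
For larger gaps, Minkowski's inequality gives the bound $2C|u-w|$. Since $Y_0^\delta$ has density $p$, Kolmogorov's criterion shows that these processes are tight, uniformly over $X$ and small $\delta$.

Set $V^\delta=(Y^\delta_{S+\varepsilon}-Y^\delta_S)/\varepsilon$, which is bounded in $L^4$. The law of $(S,Y_S^\delta,V^\delta)$ is the same as under $X^*$. By (A1), (A2) and Scheffé's lemma, it converges to the law with density $f/U$. Finally,
$$U\,E(V^\delta1_{\{S\le u\}}\mid X)=\frac1\varepsilon\int_u^{u+\varepsilon}Y^\delta_w\,dw-\frac1\varepsilon\int_0^\varepsilon Y^\delta_w\,dw,$$
which is within $O(\varepsilon)$ of $Y^\delta_u-Y^\delta_0$ in $L^1$. Lemma 3 shows that every limit is admissible.

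Admissible flows are also tight, because (2) gives $E\int_0^U(Y_u')^2du\le U\sup\sigma^2$. Their laws are therefore totally bounded, and it remains to approximate one fixed admissible flow $Y$. Fix $\eta\in(0,1)$. We choose the constants $m,C_0,J,L$ in this order and then let $\delta\to0$.

**Step 2: a random polygon.** Put $M=m+1$ and $\lambda=(m/M)^{1/2}$. Choose $m$ and $C_0$ so that
$$P\big(\sup_u|Y_{\lambda u}-Y_u|>\eta\big)\le\eta,\qquad P(\|Y\|_\infty>C_0-1)\le\eta.$$
Split $[0,U]$ into $J$ equal intervals $T_j$. Given $Y$, draw independent pairs $(S_j,V_j)$ from the conditional law of $(S,V)$ given $Y$ and $S\in T_j$. By (2), each $(Y_{S_j},V_j)$ has density $f$, and $(U/J)E(V_j\mid Y)$ is the increment of $Y$ over $T_j$.

Let $\tilde Y$ be the polygon starting at $Y_0$ with slope $V_j$ on $T_j$. Given $Y$, the values of $\tilde Y-Y$ at the knots form a martingale. Its final value has unconditional second moment at most $U^2E(V^2)/J$. The oscillation of $Y$ on each $T_j$ is at most $\{(U/J)\int_0^U(Y')^2\}^{1/2}$. Doob's inequality thus gives
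$$\Delta_J:=\max_j\sup_{u,w\in T_j}|\tilde Y_u-Y_w|=O_P(J^{-1/2}).$$

Take new independent standard normal variables $G_{jl}$, $1\le l\le M$, with means $\bar G_j$ over $l$, and set
$$A_{jl}=\lambda V_j+\sqrt m\,\sigma(Y_{S_j})(G_{jl}-\bar G_j).$$
The coordinates of $A_j$ have average $\lambda V_j$. Computing covariances given $Y_{S_j}$ shows that $(Y_{S_j},A_j)$ has density
$$g(y,\mathbf a)=p(y)\prod_{l=1}^M\varphi_{\sqrt m\sigma(y)}(a_l).$$
Given $Y$ and all the $(S_j,V_j)$, the vectors $A_j$ are independent. Under this conditioning, any proper subvector of $A_j$ has density at most a constant $C_1$ depending only on $m$ and $\inf\sigma$.

Let $\zeta$ be independent of everything else, with density $k_J(z)=\frac12J^{1/4}\exp(-J^{1/4}|z|)$. Define the event
$$\mathcal E=\big\{\|Y\|_\infty\le C_0-1,\ \ \Delta_J\le J^{-1/3},\ \ \max_{j,l}|A_{jl}|\le\log J,\ \ |\zeta|\le J^{-1/8}\big\}$$
and the compact set $\mathcal K=[-C_0,C_0]\times[-\log J,\log J]^M$. For large $J$ we have $P(\mathcal E)\ge1-2\eta$, $J^{-1/8}+2J^{-1/3}\le\eta$, and
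$$e^{2J^{-1/12}}\int k_J(x-y)g(y,\mathbf a)\,dy\le(1+\eta)g(x,\mathbf a)\qquad\text{on }\mathcal K.\tag{6}$$

To check (6), first consider $|x-y|\le J^{-1/8}$. There $g(y,\mathbf a)/g(x,\mathbf a)\to1$ uniformly, by (A1) and because $J^{-1/8}\log^2J\to0$. The remaining values of $y$ contribute at most $\|g\|_\infty\exp(-J^{1/8})$. This is negligible because $g\ge c\exp(-C\log^2J)$ on $\mathcal K$.

Fix such a $J$, and choose an integer $L$ with $C_1^2J^{1/4}/L\le\eta\min_{\mathcal K}g$.

**Step 3: periodic increments.** Let $n$ be the largest multiple of $M$ with $\lambda n\varepsilon/m\le U/J$. Put $I=Jn$ and $u_i=i\varepsilon/m$. Then $s_i=s+\varepsilon u_i$, $\lambda u_I\le U$, and $u_I>U$ for small $\delta$.

Let $\ell$ be independent and uniform on $\{0,\dots,L-1\}$. Form a sequence $w_1,w_2,\dots$ in $J$ blocks, the first of length $n+M\ell$ and the others of length $n$. In block $j$, repeat $A_{j1},\dots,A_{jM}$ periodically. Define
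$$x_0=Y_0+\zeta,\qquad x_i=x_{i-1}+(\varepsilon/m)w_i,\quad1\le i\le I.$$

On $\mathcal E$ we have $x_i-\zeta=\tilde Y_{\lambda u_i}+O(\varepsilon)$. If step $i+1$ belongs to block $j$, then $\lambda u_i$ is within $O(\varepsilon)$ of $T_j$. The constants here are nonrandom, and $\tilde Y$ has slopes at most $\lambda^{-1}\log J$ in absolute value. Hence, for small $\delta$, on $\mathcal E$,
$$|x_i-\zeta-Y_{S_j}|\le2J^{-1/3},\qquad|x_i-Y_{\lambda u_i}|\le\eta.\tag{7}$$

We now bound the density of $(x_i,w_{i+1},\dots,w_{i+M})$ restricted to $\mathcal E$, for $i\le I-M$. It vanishes outside $\mathcal K$. Condition on $\ell$ and distinguish two cases.

*The $M$ steps lie in one block $j$.* They are then a fixed cyclic permutation of $A_j$, and $g$ is symmetric in $\mathbf a$. Given all variables other than $\zeta$, the first bound in (7) shows that the restricted density of $x_i$ is at most $e^{2J^{-1/12}}k_J(x-Y_{S_j})$. By (6), the joint density is at most $(1+\eta)g$.

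*The steps meet two blocks.* They consist of proper subvectors of $A_j$ and $A_{j+1}$, so the joint density is at most $C_1^2J^{1/4}$. Block boundaries have the form $jn+M\ell$, and the open interval $(i,i+M)$ contains at most one multiple of $M$. Once $n\ge ML$, this case occurs for at most one value of $\ell$.

After averaging over $\ell$, the restricted density is at most $(1+2\eta)g$.

**Step 4: completion.** By (A1), (A2) and the Markov property, the joint density of $X^*_{s_i}$ and the next $M$ increments, each multiplied by $m/\varepsilon$, converges to $g$. The convergence is uniform in $i$ and on $\mathcal K$, where $g$ is bounded away from zero.

For small $\delta$, Lemma 1 therefore applies with $Q$ equal to the law of $(x_0,\dots,x_I)$ restricted to $\mathcal E$ and divided by $1+3\eta$. The resulting compatible process can be coupled with $Y$ so that, with probability at least $(1-2\eta)/(1+3\eta)$, the event $\mathcal E$ occurs and $X_{s_i}=x_i$ for all $i$.

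By the tightness in Step 1, its maximal oscillation between grid points tends to zero in probability. Together with (7) and the choice of $m$, this gives
$$P\big(\sup_{u\le U}|X_{s+u\varepsilon}-Y_u|>3\eta\big)\le7\eta$$
for all small $\delta$. Since $\eta$ was arbitrary, the theorem follows. ∎

### S.3.3 Proof of Lemma 2

Give the particle with initial rank $a$ the label $\varpi(a)$. At each crossing, send the particle with the larger label along the upper outgoing path.

Fix $j$, and let $h(u,i)$ count the labels greater than $j$ among the $i$ lowest particles at time $u$. At a crossing between ranks $c$ and $c+1$, only $h(\cdot,c)$ can change, and
$$h(u+,c)=\max\{h(u-,c-1),\ h(u-,c+1)-1\}.$$
This is checked by considering whether zero, one or two of the two labels exceed $j$.

Trace a cut $i(u)$ backward in time from $i(U)=j$. Keep it constant except at a crossing with $i(u+)=c$. There, set $i(u-)$ to $c-1$ or $c+1$, whichever attains the maximum. If $c+1$ is chosen $d$ times in all, then
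$$h(U,j)=h(0,i(0))-d=n(i(0),j)-d.$$

Say that one of the original paths is below the cut if its rank is at most $i(u)$. In forward time, no path changes side at a crossing where the cut stays constant. When the cut moves from $c-1$ to $c$, one path passes below it. When it moves from $c+1$ to $c$, one path passes above it. Thus $d$ is the total number of upward passages, so
$$d\ge\sum_kn_k\{i(u_{k-1}),i(u_k)\}.$$

It follows that $\#\{a:\rho(a)\le j<\varpi(a)\}=h(U,j)\le e$. Summing over $j$ gives $\sum_a\{\varpi(a)-\rho(a)\}_+\le Ne$. The result follows because $\sum_a\{\varpi(a)-\rho(a)\}=0$. ∎

### S.3.4 Proof of Theorem 2

We identify copulas with laws on $[0,1]^2$ having uniform marginals. We use Proposition 3.2 of Defant (2025), with the coordinates interchanged: if $H_1$ and $H_2$ are crossing functions of copulas, then so is
$$(\alpha,\beta)\mapsto\min_{0\le z\le1}\{H_1(\alpha,z)+H_2(z,\beta)\}.$$

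**Step 1: straight segments.** For an integer $K$, put $\tau=U/K$. Let $(\xi,V)$ have density $f$, and let $\mu_\tau$ be the law of $(\xi-\tau V/2,\ \xi+\tau V/2)$. This law is exchangeable and has a positive density. Denote its marginal distribution function by $F_\tau$. By (A1) and dominated convergence,
$$\omega(\tau):=\int|v|\sup_{|z-z'|\le\tau|v|}|f(z,v)-f(z',v)|\,dv\to0\qquad(\tau\to0).$$
Since $\int vf(x,v)\,dv=0$,
$$|F_\tau(x)-F(x)|=\Big|\int\!\int_x^{x+\tau v/2}\{f(z,v)-f(x,v)\}\,dz\,dv\Big|\le\tau\omega(\tau)/2.\tag{8}$$

We claim that, for all $x,y$ and with $c=(y-x)/\tau$,
$$\Big|H_{\mu_\tau}(x,y)-\int_0^\tau\Lambda(x+cu,c)\,du\Big|\le2\tau\omega(\tau).\tag{9}$$
The crossing event is $y-\tau V/2<\xi\le x+\tau V/2$. A linear substitution gives
$$H_{\mu_\tau}(x,y)=\int_0^\tau\!\int(v-c)_+\,f\{x+cu-(u-\tau/2)v,\ v\}\,dv\,du.$$
For $c\ge0$ we have $(v-c)_+\le|v|$, so the error in (9) is at most $\tau\omega(\tau)$.

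For $c<0$, exchangeability gives $H_{\mu_\tau}(x,y)-H_{\mu_\tau}(y,x)=F_\tau(x)-F_\tau(y)$. Also $\Lambda(z,c)-\Lambda(z,-c)=-cp(z)$, so the cost of the segment exceeds that of its reversal by $F(x)-F(y)$. Now (8) and the previous case give (9).

**Step 2: existence of $\nu_U$.** Let $C_\tau$ be the copula of $\mu_\tau$, and define
$$D_K(\alpha_0,\alpha_K)=\min_{\alpha_1,\dots,\alpha_{K-1}\in[0,1]}\sum_{k=1}^KH_{C_\tau}(\alpha_{k-1},\alpha_k).$$
By the cited proposition, $D_K$ is the crossing function of a copula.

By (9), $D_K\{F_\tau(x),F_\tau(y)\}$ is within $2U\omega(\tau)$ of the infimum of the costs of polygons from $x$ to $y$ with knots $k\tau$. That infimum is at least $R_U(x,y)$. It converges to $R_U(x,y)$, because the costs of the polygonal interpolants of any curve in (4) converge to its cost by bounded convergence.

Crossing functions of copulas are 1-Lipschitz in each argument and form a closed set under uniform convergence. Hence $D_K$ converges uniformly to the crossing function $D$ of a copula, and $D\{F(x),F(y)\}=R_U(x,y)$. This copula, with marginals $p$, defines $\nu_U$.

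**Step 3: endpoint laws belong to $\mathcal J_U$.** Let $Y$ be admissible. By (2) and continuity, every $Y_u$ has density $p$. Let $\gamma$ join $x$ to $y$, and let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[r,\infty)$. The chain rule, Jensen's inequality and (2) give
$$\begin{aligned}P(Y_0\le x,\ Y_U\ge y+r)&\le E\int_0^U\chi'(Y_u-\gamma_u)(Y_u'-\gamma_u')_+\,du\\&\le U\,E\{\chi'(Y_S-\gamma_S)(V-\gamma'_S)_+\}\\&=\int_0^U\!\int\chi'(z-\gamma_u)\Lambda(z,\gamma'_u)\,dz\,du.\end{aligned}$$
As $r\downarrow0$, the last expression tends to the cost of $\gamma$, since $\Lambda$ is continuous. Taking the infimum over $\gamma$ gives $P(Y_0\le x,Y_U>y)\le R_U(x,y)$.

**Step 4: every law in $\mathcal J_U$ is attained.** Let $\nu\in\mathcal J_U$ have copula $C$, so that $H_C\le D$. Take $N$ independent copies of the stationary Markov chain whose consecutive pairs have law $\mu_\tau$. Interpolate them linearly between the times $k\tau$. Because $\mu_\tau$ has a density, these paths almost surely satisfy the hypotheses of Lemma 2.

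Let $\varpi$ map the first-coordinate ranks to the second-coordinate ranks in an independent sample of size $N$ from $C$. By the Glivenko–Cantelli theorem, almost surely and uniformly in $i,j$,
$$n_k(i,j)/N-H_{C_\tau}(i/N,j/N)\to0,\qquad n(i,j)/N-H_C(i/N,j/N)\to0.$$
Therefore $\limsup_Ne/N\le\|D-D_K\|_\infty$.

Apply Lemma 2, and let $Y^{K,N}$ be the trajectory of the particle with a uniformly chosen initial rank $a$. As $N\to\infty$, the pair $(a/N,\varpi(a)/N)$ converges in law to $C$. Both $F_\tau(Y_0^{K,N})-a/N$ and $F_\tau(Y_U^{K,N})-\rho(a)/N$ tend to zero in probability. Since $e\le N$, we also have
$$\limsup_NE|\rho(a)-\varpi(a)|/N\le2\|D-D_K\|_\infty.$$
Using (8), we may thus choose $N=N(K)$ so that the endpoint law of $Y^K=Y^{K,N(K)}$ converges to $\nu$ as $K\to\infty$.

At almost every time, the exchanges only permute the position–velocity pairs of the original paths. So, given $S=u$, the pair $\{Y^K_S,(Y^K)'_S\}$ has the law of $(\xi+\vartheta_uV,V)$ for some number $|\vartheta_u|\le\tau/2$. In particular, $E\int_0^U\{(Y^K)'\}^2=UE(V^2)$, and the processes $Y^K$ are tight.

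Lemma 3 applies with $V^K=(Y^K)'_S$, for which the expression in (5) is zero. Any subsequential limit is therefore an admissible flow with endpoint law $\nu$. The last assertion of the theorem follows from Theorem 1 by projecting onto the endpoints. ∎

### S.3.5 Proof of Corollary 1

Let $G$ be standard normal in $\mathbb R^2$. Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. For $0<\kappa_0\le\inf\kappa$, consider
$$Y_u=F^{-1}\{\Phi(\langle G,e_{\kappa_0u}\rangle)\}.$$
Then $Y_S'=\sigma(Y_S)\vartheta W_1$, where $\vartheta=\kappa_0/\kappa(Y_S)\le1$ and $W_1=\langle G,e^\perp_{\kappa_0S}\rangle$ is standard normal and independent of $(S,Y_S)$. With a new standard normal $W_2$, the variable
$$V=\sigma(Y_S)\{\vartheta W_1+(1-\vartheta^2)^{1/2}W_2\}$$
verifies (2). So $Y$ is admissible.

If $U\inf\kappa\ge\pi$, take $\kappa_0=\pi/U$. The endpoints are then countermonotone, so $\nu_U$ is countermonotone and $\mathcal J_U$ contains all couplings. In the other direction, the constant curve at the median $x$ gives
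$$R_U(x,x)\le Up(x)\sigma(x)/\sqrt{2\pi}=U\kappa(x)/(2\pi).$$
The countermonotone coupling has crossing probability $1/2$ at $(x,x)$, so it is excluded when $U\kappa(x)<\pi$. This proves (ii), and also (i) when $\kappa U\ge\pi$.

It remains to treat the Gaussian case with $\kappa U<\pi$. Standardize so that $p=\varphi$ and $\sigma=\kappa$. For $z\in\mathbb R^2$ and $0<\beta-\alpha<\pi$, consider the wedge
$$\mathcal W_{\alpha,\beta}=\{w:\langle w-z,e_\alpha\rangle\le0<\langle w-z,e_\beta\rangle\}=\{z+re_\theta^\perp:r>0,\ \alpha\le\theta<\beta\}.\tag{10}$$
Choose $z$ so that $\gamma_u=\langle z,e_{\kappa u}\rangle$ joins $x$ to $y$. For the flow above with $\kappa_0=\kappa$, polar coordinates about $z$ give
$$P(Y_0\le x,Y_U>y)=P(G\in\mathcal W_{0,\kappa U})=\int_0^{\kappa U}\varphi(\langle z,e_\theta\rangle)\int_0^\infty r\,\varphi(\langle z,e^\perp_\theta\rangle+r)\,dr\,d\theta.$$
The right side is the cost of $\gamma$, so it is at least $R_U(x,y)$. Theorem 2 gives the reverse inequality. Hence $\nu_U$ is the law of $(Y_0,Y_U)$, which is normal with correlation $\cos\kappa U$. ∎

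### S.3.6 Proof of Theorem 3

Write $Z(r)$ for the standardized process, $Z_k=Z(t_k)$, $q_k=q(t_k)$ and $\Theta_0=0$.

**Part (i).** The argument is related to the subadditivity of Gaussian rotation sensitivity (Kindler and O'Donnell 2012). There is nothing to prove if $\Theta\ge\pi$. Otherwise, given $x$ and $y$, choose $z$ with $\langle z,e_0\rangle=x$ and $\langle z,e_\Theta\rangle=y$.

Apply (3) with the standardized levels $\langle z,e_{\Theta_k}\rangle$. Its $k$th term equals $P(G\in\mathcal W_{\Theta_{k-1},\Theta_k})$. By (10), these wedges partition $\mathcal W_{0,\Theta}$. The probability of $\mathcal W_{0,\Theta}$ is the crossing probability at $(x,y)$ of the normal law with correlation $\cos\Theta$.

**Part (ii).** Call $[t_{k-1},t_k]$ block $k$. On it define two clocks, each increasing from $0$ to $1$:
$$\alpha_k^+(r)=\frac{q(r)-q_{k-1}}{q_k-q_{k-1}},\qquad\alpha_k^-(r)=\frac{q_{k-1}^{-1}-q(r)^{-1}}{q_{k-1}^{-1}-q_k^{-1}}.$$
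As functions of $r$ in block $k<K$, both $\alpha^+_{k+1}(r+\delta)$ and $\alpha_k^-(r)$ are distribution functions. By (B1), the ratio of the first density to the second is nondecreasing. Therefore
$$\alpha^+_{k+1}(r+\delta)\le\alpha^-_k(r).\tag{11}$$

Encode the path $W(r)=q(r)^{1/2}Z(r)$ on block $k$ by two functions $\beta_k^\pm$ on $[0,1]$ that vanish at $0$:
$$\begin{aligned}W(r)&=W(t_{k-1})+(q_k-q_{k-1})^{1/2}\,\beta_k^+\{\alpha_k^+(r)\},\\W(r)/q(r)&=W(t_k)/q_k-(q_{k-1}^{-1}-q_k^{-1})^{1/2}\big[\beta_k^-(1)-\beta_k^-\{\alpha_k^-(r)\}\big].\end{aligned}$$
Under the law of $X^*$, $\beta_k^+$ is a standard Brownian motion independent of $Z_{k-1}$. By time inversion, $\beta_k^-$ is a standard Brownian motion independent of $Z_k$.

Decompose $\beta_k^\pm(\alpha)=\alpha\beta^\pm_k(1)+b_k^\pm(\alpha)$. The values $\beta_k^\pm(1)$ are linear in $(Z_{k-1},Z_k)$. Moreover, $W$ is affine in $q$ exactly when $W/q$ is affine in $1/q$. Thus $b_k^-$ is a linear function of $b_k^+$ alone, and this function maps a standard Brownian bridge to a standard Brownian bridge.

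Now let $(Z_0,\dots,Z_K)$ be the given Gaussian vector, standardized, and put
$$c_k=\operatorname{Cov}\{\beta_k^-(1),\beta_{k+1}^+(1)\}\in[-1,1].$$
Take independent standard bridges $b_1^+,\tilde b_1,\dots,\tilde b_{K-1}$, independent of this vector. Define recursively
$$b_{k+1}^+=c_kb_k^-+(1-c_k^2)^{1/2}\,\tilde b_k.$$
By induction, each $b_k^+$ is a standard bridge independent of $(Z_0,\dots,Z_K)$. The resulting process is therefore Gaussian and has the correct law on each block. Both $\beta_k^-$ and $\beta_{k+1}^+$ are uncorrelated with $Z_k$, and
$$\operatorname{Cov}\{\beta_k^-(\alpha),\beta_{k+1}^+(\alpha')\}=c_k\alpha\alpha'+c_k\{\min(\alpha,\alpha')-\alpha\alpha'\}=c_k\min(\alpha,\alpha').$$

For $r$ in block $k<K$, the path on $[r,r+\delta]$ is a fixed function of three objects: $Z_k$, the increments of $\beta_k^-$ on $[\alpha_k^-(r),1]$, and the increments of $\beta_{k+1}^+$ on $[0,\alpha_{k+1}^+(r+\delta)]$. By (11) these are uncorrelated. They are hence independent, as they are under $X^*$, so the window has the correct law. Extend the process outside $[s,t]$ using the conditional laws of $X^*$ given the adjacent endpoint. The extension is Gaussian and $\delta$-compatible.

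To attain the bound, consider unit vectors $v_0,\dots,v_K$ in $\mathbb R^3$ with consecutive angles $\theta_k$. The configurations form a connected set, so the possible angles between $v_0$ and $v_k$ form an interval $\mathcal A_k$. If $\alpha\in\mathcal A_{k-1}$, then $\mathcal A_k$ contains $|\alpha-\theta_k|$. It also contains $\alpha+\theta_k$ when this is at most $\pi$.

By induction, $\mathcal A_k$ contains a point of $[0,\pi/2]$ and the point $\min(\Theta_k,\pi)$. For the latter claim when $\Theta_k>\pi$, note that
$$\pi/2<\pi-\theta_k\le\min(\Theta_{k-1},\pi),$$
so $\pi-\theta_k\in\mathcal A_{k-1}$. Taking inner products of the $v_k$ with a standard normal vector gives the end-to-end correlation $\cos\{\min(\Theta,\pi)\}$. The same argument shows that correlation zero is attainable across any chain whose angles sum to at least $\pi/2$.

**Part (iii).** Let $j$ be the smallest index with $\Theta_{j-1}\ge\pi/2$. Then $\Theta_j<\pi/2+2\max_k\theta_k$, so $\Theta-\Theta_j\ge\pi/2$.

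Choose a Gaussian chain $Z_0,\dots,Z_{j-1}$ with $Z_0$ independent of $Z_{j-1}$, and generate $Z_j$ from $Z_{j-1}$ using independent noise. The construction in (ii) gives a process on $[s,t_j]$ with correct window laws. Its path on block $j$ is a function of $(Z_{j-1},Z_j,b_j^+)$, and hence is independent of $X_s$.

Likewise, choose $Z_j,\dots,Z_K$ with independent endpoints, and generate $Z_{j-1}$ from $Z_j$ using independent noise. This gives a process on $[t_{j-1},t]$ with correct window laws, whose path on block $j$ is independent of $X_t$.

Now draw $(X_s,X_t)$ from any prescribed coupling, and independently draw the path on block $j$ from the law of $X^*$. Complete $[s,t_j]$ from the conditional law of the first process given $X_s$ and that block. Complete $[t_{j-1},t]$ from the conditional law of the second process given $X_t$ and that block. By the independence just established, both pieces retain their laws.

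Every window of length $\delta$ in $[s,t]$ lies in one of the two pieces. Extending outside $[s,t]$ as before gives the required $\delta$-compatible process. ∎
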